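# Free unitary Brownian motion in the Laplacian spectrum of bipartite Erdős–Rényi graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the oscillations with unit spacing seen in simulations of the Laplacian spectral distribution on bipartite Erdős–Rényi graphs. The number of nodes goes to infinity first; then the average degrees $t_1,t_2$ go to infinity with bounded ratio. We prove that, in total variation, the oscillations vanish for $|t_1-t_2|\ll t_1^{3/4}$ and persist when $|t_1-t_2|$ is at least of order $t_1^{3/4}$. For $|t_1-t_2|\gg\sqrt{t_1}$ each of the two bands is asymptotically a sum of peaks, one for each value of the degree. The shape of a peak is the law of free unitary Brownian motion at an explicit time. The last gaps between the peaks of the band around $t_1$ open on the line $2(t_1-t_2)^4=\pi^3t_1t_2^2$.

For the Laplacian random block matrix in fixed dimension $d\ge2$, with average degrees $dt_1,dt_2$, we prove that the same limit has no oscillations. This holds in total variation for $|t_1-t_2|\le t_1/\log^3t_1$, and at resolution $t_1^{-1/3}$ for larger differences.

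Keywords: random matrix theory, random trees, block matrix, cavity method, free probability

## I. Introduction

The Laplacian of a graph is the diagonal matrix of the degrees minus the adjacency matrix. On Erdős–Rényi (ER) graphs of large average degree, its rescaled spectral distribution tends to the free convolution of a Gaussian and a semicircle [1, 2]. In [3] this law has been proved on short scales, for degrees growing as a power of the number of nodes. Weak limits with a variance profile have been found in [4]. None of these limits retains the fact that the degrees are integers.

In [5] regularly spaced peaks have been observed in the tails of the Laplacian spectrum on ER graphs. Simulations and an approximation scheme attribute them to states localized on nodes of atypical degree.

A Laplacian random block matrix, whose blocks are projectors on random unit vectors in $d$ dimensions, has been studied in [6, 7, 8] as a mean field model of an elastic network. For $d=1$ it is the graph Laplacian.

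In [9] Pernici considered this model on bipartite ER graphs with average degrees $Z_a=dt_a$, $a=1,2$. Its spectral distribution is
$$\mu=\frac{t_2\mu_1+t_1\mu_2}{t_1+t_2},\tag{1}$$
where $\mu_a$ is the mean spectral measure at a node of type $a$. He solved the limit $d\to\infty$, in which only noncrossing partitions contribute. There one band splits into two on the transition line
$$\big((t_1-t_2)^2-t_1-t_2\big)^3=27(t_1-t_2)^2t_1t_2 .$$
His simulations for $d=1$, near this line and beyond it, show wide oscillations inside the bands, with spacing close to $1$. They are absent for $d=2$. Their origin is left in [9] as an open problem.

We ask how different the two degrees must be for the oscillations to survive at large degrees, and what shape they then have.

By symmetry it is enough to study $\mu_1$. We write
$$t=t_1,\qquad \delta=t_1-t_2,\qquad \kappa=\frac{t_2\sqrt{t_1}}{\delta^2},\tag{2}$$
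where $\delta$ can have either sign. Throughout the paper $d$ is fixed, the number of nodes goes to infinity first, and then $t\to\infty$ with $K^{-1}\le t_2/t_1\le K$ for a fixed $K$.

On the transition line $|\delta|\sim\sqrt{8t}$. We find that no oscillation survives there: if $\delta/\sqrt t$ has a finite limit, the rescaled $\mu_1$ converges in total variation to a fixed continuous density.

For $d=1$ and $|\delta|\gg\sqrt t$ we prove that, up to an error vanishing in total variation, $\mu_1$ has the density
$$\sum_{n\ge0}p_nF_{\tau_n}(\lambda-\lambda_n),\qquad p_n=e^{-t}\frac{t^n}{n!},\qquad \tau_n=\frac{4\pi^2t_1t_2\,p_n}{\delta^2}.\tag{3}$$
The centers $\lambda_n$ are explicit and their spacing tends to $1$. The function $F_\tau$ is the density of free unitary Brownian motion at time $\tau$, computed by Biane [10], with the circle identified with $[-\frac12,\frac12]$.

It follows that the threshold for the oscillations is $|\delta|\asymp t^{3/4}$. Far above it the peaks are narrow semicircles. Gaps between peaks, in the sense of vanishing mass, open when $\tau_n$ falls below $4$. This is the Durhuus–Olesen transition of two-dimensional Yang–Mills theory [11].

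A heuristic count explains the exponent. Two nodes of type $1$ with a common neighbor are coupled with amplitude about $1/\delta$. A node has about $t_1t_2p_n$ second neighbors of degree $n$. Thus the level $n$ acquires a variance $t_1t_2p_n/\delta^2\asymp t^{3/2}/\delta^2$, to be compared with the unit spacing of the degrees.

For $d\ge2$ the trace of a diagonal block is still an integer, but its eigenvalues are spread continuously. We prove that the oscillations are then absent, in total variation if $|\delta|\le t/\log^3t$ and at resolution $t^{-1/3}$ otherwise.

The proofs control the resolvent on the limiting tree down to the real axis. Such control has been obtained for weak disorder in [12, 13], and for the adjacency operator on Poisson trees of large mean degree in [14]. The criterion of [14] requires a diagonal term small compared with the hopping, while here the two are of the same order. We take from [13, 14] the use of the hyperbolic metric. From the proofs of local laws, for instance [15], we take the idea of approaching the real axis in multiplicative steps.

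In Section II we give the cavity equations and a mean field map. In Section III we show that the fixed points of this map give lower bounds on the spectral density. In Section IV we treat $|\delta|=O(\sqrt t)$. In Section V we prove Eq. (3) and locate the thresholds. In Section VI we treat $d\ge2$, using an estimate proved in Appendix A.

## II. Cavity equations and mean field map

Let $\mathbb H$ be the open upper half-plane. Scalars are identified with multiples of the identity matrix. For probability measures, $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. A hat denotes the image of a measure under $\lambda\mapsto(\lambda-t)/\sqrt t$.

### A. Cavity equations

Each edge $(i,j)$ carries an independent uniform unit vector $v_{ij}\in\mathbb R^d$ and the projector $X_{ij}=v_{ij}v_{ij}^T$. The Laplacian has blocks $L_{ij}=-X_{ij}$ on the edges and $L_{ii}=\sum_jX_{ij}$ on the diagonal.

The bipartite ER graph converges locally to the tree in which a node of type $a$ has a Poisson$(Z_a)$ number of children of type $3-a$. We use two standard facts on unimodular weighted graphs [16, 17], applied to the graph with $d$ vertices for each node:

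- the operator is almost surely essentially self-adjoint on the finitely supported vectors;
- the mean spectral measure is weakly continuous under local convergence.

Hence the limiting spectral distribution is Eq. (1), where
$$m_a(z)=\int\frac{\mu_a(d\lambda)}{\lambda-z}=\frac1d\,\mathbb E\,\mathrm{tr}\,\big((L-z)^{-1}\big)_{oo},\qquad z\in\mathbb H,$$
and the root $o$ has type $a$.

Consider a node with children $i=1,\dots,\mathcal N$, joined to it by edges with vectors $v_i$ and projectors $X_i$. The Schur complement formula gives the cavity equations, as in [6, 7]:
$$W=\sum_iX_i,\qquad \zeta=z+\sum_ig_iX_i,\qquad g_i=v_i^T(W_i+X_i-\zeta_i)^{-1}v_i .\tag{4}$$
The root block of the resolvent is $(W-\zeta)^{-1}$. Each $g_i(z)$ is a diagonal resolvent element of the restriction $L'$ of $L$ to the subtree of $i$. It is therefore the Stieltjes transform of a probability measure.

A *pair of type $a$* is any random pair $(W,\zeta)$ with the following properties: $W$ has the law it has at a node of type $a$; $\zeta$ is complex symmetric with $\mathrm{Im}\,\zeta>0$; the joint law is invariant under orthogonal conjugation.

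Eq. (4) turns independent copies of a pair of type $3-a$, independent of $\mathcal N$ and of the $v_i$, into a pair of type $a$. We call this a *step*. The law of the true pair at the root is invariant under two steps.

**Observation 1.** Fix $z,c\in\mathbb H$ and start Eq. (4) with $\zeta=c$ at depth $2n$. As $n\to\infty$, the value obtained at the root tends almost surely to the true $\zeta(z)$.

Let $A_n$ be $L'-z$ cut at that depth, with $z$ replaced by $c$ on the last generation. Then $\|A_n^{-1}\|\le1/\min(\mathrm{Im}\,z,\mathrm{Im}\,c)$. For finitely supported $\psi$ and large $n$ one has $A_n^{-1}(L'-z)\psi=\psi$. The vectors $(L'-z)\psi$ are dense, because detaching the subtree is a finite rank perturbation of $L$. So $A_n^{-1}$, extended by zero, converges strongly to $(L'-z)^{-1}$, and each $g_i$ converges. ∎

For $z\in\overline{\mathbb H}$ define
$$\rho(z)=\frac1\pi\limsup_{\eta\downarrow0}\mathrm{Im}\,m_1(z+i\eta).$$
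On the real line, $\rho$ is a density of the absolutely continuous part of $\mu_1$. Lower bounds on $\rho$ will be sufficient.

**Observation 2.** Let $p$ be a probability density. If $\liminf\sqrt t\,\rho(t+\sqrt t\,x)\ge p(x)$ for every real $x$, then $\|\hat\mu_1-p\,dx\|\to0$.

The distance equals $\int\big(p(x)-\sqrt t\,\rho(t+\sqrt t\,x)\big)_+dx$, and dominated convergence applies. ∎

### B. The mean field map

Let $W$ be of type $a$ and let $v$ be an independent uniform unit vector. For $c\in\mathbb H$ define
$$M_a(c)=\frac1d\,\mathbb E\,\mathrm{tr}(W-c)^{-1},\qquad \Phi_a(c)=\mathbb E\,v^T(W+vv^T-c)^{-1}v .$$
The Mecke formula for Poisson sums gives $Z_a\Phi_a(c)=\mathbb E\,\mathrm{tr}\,W(W-c)^{-1}$, that is
$$t_a\Phi_a(c)=1+cM_a(c).\tag{5}$$
If in each step $\zeta$ is replaced by its mean while $W$ is kept random, two steps give the map
$$T_z(c)=z+t_1\Phi_2\big(z+t_2\Phi_1(c)\big).\tag{6}$$

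Let $Y$ be the real symmetric traceless $d\times d$ matrix with density proportional to $\exp(-\frac{d+2}4\mathrm{tr}\,Y^2)$, and let $\chi$ be an independent standard Gaussian. Denote by $\varphi_d$ the mean eigenvalue density of $Y+\chi/\sqrt d$, and put
$$s_d(w)=\int\frac{\varphi_d(y)\,dy}{y-w}.$$
Since $\varphi_d$ is a mixture of translates of a Gaussian, $s_d$ is bounded and Lipschitz on $\overline{\mathbb H}$. It has positive imaginary part there, and $\mathrm{Im}\,s_d(x)=\pi\varphi_d(x)$ for real $x$. For $d=1$ we write $s=s_1$ and $\varphi(w)=e^{-w^2/2}/\sqrt{2\pi}$.

**Lemma 1.** Let $c=t+\sqrt t\,w$ with $w$ bounded and $\mathrm{Im}\,c\ge1/t$, and put $q=e^{2\pi ic}$. Uniformly in such $c$, both $\sqrt t\,M_1(c)$ and $\sqrt t\,\Phi_1(c)$ are equal to
$$\begin{cases}s(w)+o(1)+\big(2\pi i\varphi(w)+o(1)\big)\dfrac q{1-q},&d=1,\\[2mm] s_d(w)+o(1),&d\ge2.\end{cases}\tag{7}$$
The same holds for type $2$, with $t_2$ in place of $t$.

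By Eq. (5) it suffices to consider $M_1$. For $d=1$ one has $W=\mathcal N$, so
$$M_1(c)=i\int_0^\infty f(r)\,dr,\qquad f(r)=\exp\big(irc+t(e^{-ir}-1)\big).$$
Since $f(r+2\pi)=qf(r)$,
$$M_1(c)=i\int_0^\pi f(r)\,dr+\frac{iq}{1-q}\int_{-\pi}^{\pi}f(r)\,dr .$$
Now $f(y/\sqrt t)-e^{iyw-y^2/2}\to0$, and $|f(y/\sqrt t)|\le e^{|yw|-2y^2/\pi^2}$ for $|y|\le\pi\sqrt t$. Eq. (7) follows by dominated convergence, using
$$i\int_0^\infty e^{iyw-y^2/2}dy=s(w),\qquad\int_{\mathbb R}e^{iyw-y^2/2}dy=2\pi\varphi(w).$$
The case $d\ge2$ is in Appendix A. ∎

The periodic term in Eq. (7) is the source of the oscillations. The next lemma describes the nodes of type $2$ at energies far from their own band.

**Lemma 2.** Let $R\in\mathbb H$ satisfy $\mathrm{Im}\,R\asymp|R|$, $\sqrt t=O(|R|)$ and $|R|=o(|\delta|)$. Then
$$\Phi_2(t+R)=-\frac1\delta+(1+o(1))\frac R{\delta^2}.$$

Let $t_2+U$ be distributed according to the mean spectral measure of $W+vv^T$ at $v$. Then $\mathbb EU=1$ and $\mathbb EU^4\le\mathbb E\|W+vv^T-t_2\|^4=O(t^2)$. With $V=U-R$,
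$$\Phi_2(t+R)=\mathbb E\frac1{V-\delta}=-\frac1\delta+\frac{R-1}{\delta^2}+\frac1{\delta^2}\,\mathbb E\frac{V^2}{V-\delta}.$$
Separating $|V|\le|\delta|/2$ from its complement gives
$$\mathbb E\frac{|V|^2}{|V-\delta|}\le\frac{2\,\mathbb E|V|^2}{|\delta|}+\frac{4\,\mathbb E|V|^4}{\delta^2\,\mathrm{Im}\,R}=O\Big(\frac{|R|^2}{|\delta|}+\frac{|R|^3}{\delta^2}\Big)=o(|R|).\qquad∎$$

Suppose that $z=t+\sqrt t\,(x+o(1))$ and that $R=z-t+t_2\Phi_1(c)$ satisfies the assumptions of Lemma 2. Then Eq. (6) becomes
$$T_z(c)=z-\frac t\delta+\kappa\,(1+o(1))\Big[\frac t{t_2}\,x+\sqrt t\,\Phi_1(c)\Big].\tag{8}$$

## III. The mean field map near the real axis

Put $\varepsilon=1/\log t$. For $j=1,2$, a random matrix $\zeta$ is *$j$-close* to $c\in\mathbb H$ if
$$\mathbb P\big(\|\zeta-c\|>j\varepsilon\,\mathrm{Im}\,c\big)\le t^{-3},\qquad \mathbb P\Big(\lambda_{\min}(\mathrm{Im}\,\zeta)<\frac{\mathrm{Im}\,c}{2j}\Big)\le t^{-5}.\tag{9}$$
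Two probabilities are needed for the following reason. A single exceptional child can move $\zeta$ arbitrarily far, but its contribution to $\mathrm{Im}\,\zeta$ is nonnegative.

Let $A$ be real symmetric, $v$ a real unit vector and $G=(A-c)^{-1}$. If $\|\zeta-c\|\le2\varepsilon\,\mathrm{Im}\,c$ and $\varepsilon\le\frac16$, then
$$\big|v^T(A-\zeta)^{-1}v-v^TGv\big|\le3\varepsilon\,\mathrm{Im}\,v^TGv .\tag{10}$$
Indeed, with $B=\zeta-c$ the difference is $(Gv)^TB(1-GB)^{-1}Gv$, and $\|Gv\|^2=\mathrm{Im}(v^TGv)/\mathrm{Im}\,c$.

**Lemma 3.** Consider a pair of type $3-a$ whose $\zeta$ is $2$-close to $c$. Let $z\in\mathbb H$ and $c^0=z+t_a\Phi_{3-a}(c)$, and assume
$$\Lambda:=\mathrm{Im}\,c\;\mathrm{Im}\,c^0\ge\log^4t .$$
For $t\ge t_0(d,K)$, the matrix $\zeta^+$ obtained after one step is $1$-close to a point $c^+$ with $|c^+-c^0|\le4\varepsilon\,\mathrm{Im}\,c^0$.

Write $\gamma=\mathrm{Im}\,c$, $\gamma_0=\mathrm{Im}\,c^0$ and $\Phi=\Phi_{3-a}(c)$. Put $\tilde g_i=g_i$ if $\mathrm{Im}\,\zeta_i\ge\gamma/4$, and $\tilde g_i=0$ otherwise. By orthogonal invariance $\tilde g_i$ is independent of $v_i$. Also
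$$|\tilde g_i|\le4/\gamma=4\gamma_0/\Lambda .$$

The variable $g_i^0=v_i^T(W_i+X_i-c)^{-1}v_i$ has mean $\Phi$, and satisfies $|g_i^0|\le1/\gamma$ and $|g_i^0|^2\le\mathrm{Im}\,g_i^0/\gamma$. Outside an event of probability at most $t^{-3}$, Eq. (10) gives $|\tilde g_i-g_i^0|\le3\varepsilon\,\mathrm{Im}\,g_i^0$. Hence
$$|\mathbb E\tilde g_i-\Phi|\le3\varepsilon\,\mathrm{Im}\,\Phi+\frac5{t^3\gamma},\qquad \mathbb E|\tilde g_i|^2\le\frac{4\,\mathrm{Im}\,\Phi}\gamma+\frac{16}{t^3\gamma^2}.$$
Define $c^+=z+t_a\mathbb E\tilde g_i$. Since $t_a\mathrm{Im}\,\Phi\le\gamma_0$ and $t_a\le Kt$, for large $t$ we get
$$|c^+-c^0|\le4\varepsilon\gamma_0,\qquad t_a\mathbb E|\tilde g_i|^2\le5\gamma_0^2/\Lambda .$$

The matrix $\tilde\zeta=z+\sum_i\tilde g_iX_i$ has mean $c^+$. The real and imaginary parts of the entries of $\tilde\zeta-z$ are compound Poisson sums, with variance at most $5d\gamma_0^2/\Lambda$ and jumps at most $4\gamma_0/\Lambda$. Bernstein's inequality gives, with $C=C(d)$,
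$$\mathbb P\big(\|\tilde\zeta-c^+\|>\varepsilon\,\mathrm{Im}\,c^+\big)\le Ce^{-\varepsilon^2\Lambda/C}\le t^{-5}.$$

Since $\mathrm{Im}\,g_i\ge0$, one always has $\mathrm{Im}\,\zeta^+\ge\mathrm{Im}\,\tilde\zeta$. This gives the second condition in Eq. (9). Moreover $\mathbb P(\zeta^+\ne\tilde\zeta)\le Z_at^{-5}$ and $(1+Z_a)t^{-5}\le t^{-3}$, which gives the first. ∎

**Theorem 1.** Let $z_0\in\overline{\mathbb H}$, $\xi\in\mathbb R$ and $\ell\ge1/t$ depend on $t$. Put $z_h=z_0+i\ell h$ and $c(u)=\xi+\ell u$. Assume the following, with limits uniform for $h\in[0,1]$ and $u$ in compact subsets of $\mathbb H$.

(a) $\big(T_{z_h}(c(u))-\xi\big)/\ell\to S_h(u)$, where $S:[0,1]\times\mathbb H\to\mathbb H$ is continuous.

(b) Each $S_h$ has exactly one fixed point $u_h\in\mathbb H$.

(c) $\ell\,t\,\mathrm{Im}\,\Phi_1(c(u))/\log^4t\to\infty$.

Then, for some $u=u_0+o(1)$,
$$\rho(z_0)\ge\frac{1-3\varepsilon}\pi\,\mathrm{Im}\,M_1(c(u))-O(t^{-2}).\tag{11}$$

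The maps $S_h$ are holomorphic, so $u_h$ is continuous in $h$ by Hurwitz's theorem. Let $D_h$ be the closed hyperbolic disc of radius $1$ around $u_h$. The union $D$ of these discs is compact.

*Two steps.* Take $h>0$, $u\in D$ and a pair of type $1$ that is $2$-close to $c(u)$. By (c), Lemma 3 applies at $z_h$. It gives a center at hyperbolic distance $O(\varepsilon)$ from $z_h+t_2\Phi_1(c(u))$.

By the Schwarz–Pick lemma, the image of this center under $z_h+t_1\Phi_2(\cdot)$ is at hyperbolic distance $O(\varepsilon)$ from $T_{z_h}(c(u))$. By (a) its imaginary part is of order $\ell$. So (c) allows a second application of Lemma 3. After two steps the pair is therefore $1$-close to $c(u^+)$, where
$$u^+=S_h(u)+o(1)\qquad\text{uniformly in }h\in(0,1],\ u\in D.\tag{12}$$

*The case $h=1$.* Since $\mathrm{Im}\,S_1\ge1$, the map $S_1$ is not an automorphism of $\mathbb H$. By the Schwarz lemma it sends $D_1$ into a concentric disc of smaller radius.

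Start the recursion with $\zeta=c(u_1)$. For large $t$, Eq. (12) shows by induction that after every even number of steps $\zeta$ is $1$-close to a point of $c(D_1)$. Take a convergent subsequence of these points. The events in Eq. (9) are given by strict inequalities. Hence, by Observation 1 and Fatou's lemma, the true $\zeta(z_1)$ is $1$-close to a point of $c(D_1)$.

*Lowering $h$.* Put $h_k=(1+\varepsilon/2)^{-k}$, $z=z_{h_k}$ and $z'=z_{h_{k+1}}$. Assume that $\zeta(z)$ is $1$-close to $c(u)$ with $u\in D_{h_k}$. Every Stieltjes transform $g$ of a positive measure satisfies
$$|g(z')-g(z)|\le\frac{\mathrm{Im}\,z-\mathrm{Im}\,z'}{\mathrm{Im}\,z'}\,\mathrm{Im}\,g(z)\le\frac\varepsilon2\,\mathrm{Im}\,g(z).$$
The $X_i$ are positive semidefinite, so this implies
$$\|\zeta(z')-\zeta(z)\|\le\frac\varepsilon2\|\mathrm{Im}\,\zeta(z)\|,\qquad \mathrm{Im}\,\zeta(z')\ge\Big(1-\frac\varepsilon2\Big)\mathrm{Im}\,\zeta(z).$$
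Thus $\zeta(z')$ is $2$-close to $c(u)$. Its law is invariant under two steps, so it is also $1$-close to $c(u^+)$, with $u^+$ as in Eq. (12) for $h=h_{k+1}$.

With positive probability $\zeta(z')$ is near both centers, so $u^+=u+o(1)$. Hence $S_{h_{k+1}}(u)-u=o(1)$. On the compact set $[0,1]\times D$, the continuous function $S_h(u)-u$ vanishes only at $u=u_h$. Therefore $u^+=u_{h_{k+1}}+o(1)$.

These errors are uniform in $k$. For large $t$ one has $u^+\in D_{h_{k+1}}$, and the induction continues for all $k$.

*The density.* If $\zeta(z)$ is $1$-close to $c$, Eq. (10) with $A=W$ gives
$$\mathrm{Im}\,m_1(z)\ge(1-3\varepsilon)\,\mathrm{Im}\,M_1(c)-\frac{t^{-3}}{\mathrm{Im}\,c}.$$
Take $z=z_{h_k}$ and let $k\to\infty$ along a subsequence on which the centers converge. This gives Eq. (11). ∎

In all our applications the main term in Eq. (11) is at least of order $t^{-1/2}$, so the error term is negligible.

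## IV. Overlapping bands

**Theorem 2.** Let $d\ge1$ and $\delta/\sqrt t\to b\in\mathbb R$. For $y\in\overline{\mathbb H}$ the equation
$$w=y+s_d\big(y+b+s_d(w)\big)\tag{13}$$
has a unique solution $w(y)\in\mathbb H$. The function $\rho_{d,b}(x)=\frac1\pi\mathrm{Im}\,s_d(w(x))$ is a continuous probability density, and $\|\hat\mu_1-\rho_{d,b}\,dx\|\to0$.

The right side of Eq. (13) maps $\mathbb H$ into a compact subset of $\mathbb H$. By Brouwer's theorem and the Schwarz lemma it has a unique fixed point, where its derivative has modulus less than $1$. Hence $w(y)$ is holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}$.

The function $s_d(w(y))$ is bounded, has positive imaginary part, and is asymptotic to $-1/y$ as $y\to i\infty$. It is therefore the Stieltjes transform of the probability density $\rho_{d,b}$.

Apply Theorem 1 with $z_0=t+\sqrt t\,x$, $\xi=t$ and $\ell=\sqrt t$. Use Lemma 1 for both types, noting that $q\to0$. It shows that $S_h$ is the right side of Eq. (13) with $y=x+ih$. The numerator in (c) is of order $t$. Eq. (11) gives $\liminf\sqrt t\,\rho(z_0)\ge\rho_{d,b}(x)$, and Observation 2 applies. ∎

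For $d=1$ and $b=0$ the limit is the free convolution of [1, 2]. The transition line of [9] becomes $(b^2-2)^3=27b^2$, whose only real solutions are $b=\pm\sqrt8$. It lies within the range of Theorem 2.

## V. Separated bands in $d=1$

### A. The shape of a peak

For $\tau>0$ and $y\in\overline{\mathbb H}$ consider the equation
$$u=y-\frac\tau{4\pi}\cot\pi u,\qquad u\in\mathbb H.\tag{14}$$
The right side is a holomorphic self-map of $\mathbb H$ different from the identity, so there is at most one solution. If $\mathrm{Im}\,y>0$ there is one by Brouwer's theorem, because the half-plane $\mathrm{Im}\,u\ge\mathrm{Im}\,y$ is mapped into a bounded part of itself.

If $|\theta|\le\frac12$ and Eq. (14) with $y=\theta$ has a solution $u$, define
$$F_\tau(\theta)=\frac{4\pi}\tau\,\mathrm{Im}\,u=-\mathrm{Im}\cot\pi u .$$
Put $F_\tau(\theta)=0$ for all other real $\theta$. In the variable $\omega=i\cot\pi u$ one has $F_\tau(\theta)=\mathrm{Re}\,\omega$, and Eq. (14) becomes
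$$\frac{\omega-1}{\omega+1}\,e^{\tau\omega/2}=e^{2\pi i\theta},\qquad\mathrm{Re}\,\omega>0 .$$

By [10, Proposition 10], $F_\tau$ is then a probability density on $[-\frac12,\frac12]$, under which $e^{2\pi i\theta}$ has the law of free unitary Brownian motion at time $\tau$. Its support is the whole interval for $\tau\ge4$. For $\tau<4$ its support is
$$|\theta|\le\frac1{2\pi}\Big(\frac12\sqrt{\tau(4-\tau)}+\arccos\big(1-\frac\tau2\big)\Big),\tag{15}$$
and the right side increases to $\frac12$ as $\tau\uparrow4$.

**Observation 3.** $F_\tau(\theta)$ is jointly continuous for $\tau>0$, $|\theta|\le\frac12$. It satisfies $F_\tau\le\coth(\tau/4)$ and $F_\tau(0)>1$. As $\tau\to\infty$ it tends to $1$ uniformly on $[-\frac12,\frac12]$. As $\tau\to0$, with $\ell=\sqrt\tau/2\pi$,
$$\ell F_\tau(\ell y)\to\frac{\sqrt{4-y^2}}{2\pi}\qquad\text{locally uniformly on }(-2,2).$$

A solution satisfies $|\cot\pi u|\le\coth(\pi\,\mathrm{Im}\,u)=\coth(\tau F_\tau(\theta)/4)$. This gives the upper bound. It also confines to a compact subset of $\mathbb H$ the solutions with $F_\tau(\theta)$ bounded away from zero and $\tau$ in a compact set. Together with Hurwitz's theorem, this proves continuity.

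At $\theta=0$ the solution is imaginary, and $F_\tau(0)=\coth(\tau F_\tau(0)/4)>1$.

For the two limits, substitute $u=\tau u'/4\pi$ and $u=\ell u'$ respectively. Eq. (14) tends to $u'=i$ and to $u'=y-1/u'$, and Hurwitz's theorem applies again. ∎

### B. The spectral distribution

Let $p_n$ and $\tau_n$ be as in Eq. (3), and define
$$x_n=\frac{n-t}{\sqrt t},\qquad \lambda_n=n+\frac t\delta-\kappa\big(x_n+\mathrm{Re}\,s(x_n)\big),\tag{16}$$
where $\mathrm{Re}\,s(x)=-e^{-x^2/2}\int_0^xe^{y^2/2}dy$. Let $\nu$ be the probability measure with density $\sum_np_nF_{\tau_n}(\lambda-\lambda_n)$.

**Theorem 3.** Let $d=1$ and $t\to\infty$, with $K^{-1}\le t_2/t_1\le K$ and $|\delta|/\sqrt t\to\infty$. Then $\|\mu_1-\nu\|\to0$.

Passing to subsequences, we may assume $\kappa\to\kappa_0\in[0,\infty]$. Both $t/\delta$ and $\kappa$ are $o(\sqrt t)$, and $\kappa$ is at least of order $t^{-1/2}$. Uniformly for bounded $x_n$,
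$$p_n\sim\frac{\varphi(x_n)}{\sqrt t},\qquad\tau_n\sim4\pi^2\kappa\,\varphi(x_n),\qquad\lambda_n=n+o(\sqrt t),\qquad\lambda_{n+1}-\lambda_n\to1.\tag{17}$$

The measure $\nu$ is the image of $p_nF_{\tau_n}(\theta)\,d\theta$ under $(n,\theta)\mapsto\lambda_n+\theta$. Fix a large $x_*$ and a small $\beta>0$. Let $\mathcal G$ be the set of $(n,\theta)$ with $|x_n|\le x_*$ and $|\theta|\le\frac12-\beta$, with the further conditions

- $F_{\tau_n}(\theta)\ge\beta$, if $0<\kappa_0<\infty$;
- $|\theta|\le(2-\beta)\sqrt{\tau_n}/2\pi$, if $\kappa_0=0$.

By Observation 3, choosing first $x_*$ and then $\beta$ makes the mass of $\mathcal G$ arbitrarily close to $1$ for large $t$. By Eq. (17), the map $(n,\theta)\mapsto\lambda_n+\theta$ is injective on $\mathcal G$ for large $t$. It is therefore enough to prove
$$\rho(\lambda_n+\theta)\ge(1-o(1))\,p_nF_{\tau_n}(\theta)\qquad\text{uniformly on }\mathcal G,\tag{18}$$
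since then $\mu_1$ and $\nu$ dominate a common measure of mass close to $1$.

To obtain uniformity, take an arbitrary sequence of points of $\mathcal G$ and pass to a subsequence on which $x_n\to x$. We apply Theorem 1 with $z_0=\lambda_n+\theta$, $\xi=n$ and a scale $\ell=o(\sqrt t)$ chosen below.

Since $2iq/(1-q)=-\cot\pi c-i$, Lemma 1 gives
$$\sqrt t\,\Phi_1(n+\ell u)=\mathrm{Re}\,s(x)+o(1)-\pi\big(\varphi(x)+o(1)\big)\cot(\pi\ell u),\tag{19}$$
and the same formula for $\sqrt t\,M_1(n+\ell u)$. Whenever Lemma 2 applies, Eqs. (8) and (16) give
$$T_{z_h}(n+\ell u)-n=\theta+i\ell h-\kappa\big(x+\mathrm{Re}\,s(x)+o(1)\big)+\kappa(1+o(1))\Big[\frac t{t_2}x+\sqrt t\,\Phi_1(n+\ell u)\Big].\tag{20}$$

*Case $0<\kappa_0<\infty$.* Take $\ell=1$ and a subsequence on which $\theta\to\theta_0$. Here $t_2/t\to1$. By Eq. (19), $|R|\asymp\mathrm{Im}\,R\asymp\sqrt t$, so Lemma 2 applies. Eq. (20) gives
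$$S_h(u)=\theta_0+ih-\frac\tau{4\pi}\cot\pi u,\qquad\tau=4\pi^2\kappa_0\varphi(x).$$
The fixed point equation is Eq. (14). It has a solution also for $h=0$, because $F_\tau(\theta_0)\ge\beta$ by continuity. The numerator in (c) is of order $\sqrt t$. Eqs. (11) and (19) give
$$\liminf\sqrt t\,\rho(z_0)\ge-\varphi(x)\,\mathrm{Im}\cot\pi u_0=\varphi(x)F_\tau(\theta_0),$$
which is Eq. (18).

*Case $\kappa_0=\infty$.* Take $\ell=\kappa$, so that $\cot(\pi\ell u)\to-i$. Again $t_2/t\to1$ and $|R|\asymp\mathrm{Im}\,R\asymp\sqrt t$. Eq. (20) gives the constant map $S_h(u)=ih+i\pi\varphi(x)$. The numerator in (c) is of order $\kappa\sqrt t$. Thus $\liminf\sqrt t\,\rho(z_0)\ge\varphi(x)$. This is Eq. (18), because $F_{\tau_n}(\theta)\to1$.

*Case $\kappa_0=0$.* Take $\ell=\sqrt{\tau_n}/2\pi$ and a subsequence on which $\theta/\ell\to y\in(-2,2)$. Then
$$\ell^2\sim\kappa\varphi(x),\qquad\kappa=o(\ell),\qquad\ell\asymp t^{3/4}/|\delta|.$$
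By Eq. (19), $\ell\sqrt t\,\Phi_1(n+\ell u)\to-\varphi(x)/u$. Hence $|R|\asymp\mathrm{Im}\,R\asymp\sqrt t/\ell\asymp|\delta|\,t^{-1/4}$, and Lemma 2 applies. Eq. (20) gives
$$S_h(u)=y+ih-\frac1u .$$
This map has exactly one fixed point in $\mathbb H$, and $\mathrm{Im}(-1/u_0)=\frac12\sqrt{4-y^2}$. The numerator in (c) is of order $\sqrt t$. Thus
$$\liminf\ell\sqrt t\,\rho(z_0)\ge\varphi(x)\frac{\sqrt{4-y^2}}{2\pi},$$
which is Eq. (18) by Observation 3. ∎

**Corollary 1.** Under the assumptions of Theorem 3, let $\kappa\to\kappa_0\in[0,\infty]$. Then $\hat\mu_1$ tends weakly to the standard Gaussian, and $\|\hat\mu_1-\varphi\,dx\|\to\Delta(\kappa_0)$. Here $\Delta(\infty)=0$, $\Delta(0)=1$, and otherwise
$$\Delta(\kappa_0)=\frac12\int_{\mathbb R}\varphi(x)\int_{-1/2}^{1/2}\big|F_{4\pi^2\kappa_0\varphi(x)}(\theta)-1\big|\,d\theta\,dx\in(0,1).$$
In particular, the Gaussian limit holds in total variation if and only if $|\delta|=o(t^{3/4})$.

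By Theorem 3 we may replace $\mu_1$ by $\nu$. Let $\nu^0$ be obtained from $\nu$ by replacing each $F_{\tau_n}$ with the indicator of $[-\frac12,\frac12]$. By Eq. (17), $\hat\nu$ tends to the Gaussian weakly, and $\hat\nu^0$ does so in total variation.

Consecutive cells $[\lambda_n-\frac12,\lambda_n+\frac12]$ overlap on lengths $o(1)$. By Observation 3 the overlaps carry total mass $o(1)$. Therefore
$$\|\nu-\nu^0\|=\frac12\sum_np_n\int_{-1/2}^{1/2}|F_{\tau_n}(\theta)-1|\,d\theta+o(1).$$
The three limits follow from Eq. (17) and Observation 3. For $0<\kappa_0<\infty$ one has $\Delta>0$ because $F_\tau(0)>1$, and $\Delta<1$ because $\min(F_\tau,1)$ has positive integral. ∎

**Corollary 2.** Under the assumptions of Corollary 1, there is $\theta_*<\frac12$ with
$$\mu_1\Big(\bigcup_n[\lambda_n-\theta_*,\lambda_n+\theta_*]\Big)\to1$$
if and only if $\kappa_0<\sqrt{2/\pi^3}$.

By Theorem 3 and Eq. (17), the mass outside this union is $\sum_np_n\int_{|\theta|>\theta_*}F_{\tau_n}(\theta)\,d\theta+o(1)$. The cases $\kappa_0=0$ and $\kappa_0=\infty$ follow from Observation 3. Otherwise the limit vanishes exactly when $F_{4\pi^2\kappa_0\varphi(x)}$ is supported in $[-\theta_*,\theta_*]$ for all $x$. By Eq. (15), this is possible with $\theta_*<\frac12$ exactly when $4\pi^2\kappa_0\varphi(0)<4$. ∎

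### C. Discussion

The critical value $\kappa=\sqrt{2/\pi^3}$ is the line $2(t_1-t_2)^4=\pi^3t_1t_2^2$. For larger finite $\kappa_0$, the peaks are separated in the wings of the band, where $\pi^2\kappa_0\varphi(x)<1$, and are merged at its center. The statements for the other band follow by exchanging $t_1$ and $t_2$.

If $t_2/t_1$ is fixed and different from $1$, then $\kappa\to0$. The peak of degree $n$ is asymptotically a semicircle of weight $p_n$, centered at $n+t_1/(t_1-t_2)$. Its radius $2\sqrt{t_1t_2p_n}/|\delta|$ is of order $t^{-1/4}$ in the bulk of the band.

Our theorems give no error bound at the degrees simulated in [9], but the values of $\tau$ are consistent with those simulations. For degrees $10$ and $30$, where wide oscillations are seen, $4\pi^2\kappa\varphi(0)$ is about $3.7$ in the lower band and $2.2$ in the upper one. For degrees $9$ and $10$, where none are seen, it exceeds $400$.

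## VI. Separated bands in $d\ge2$

**Theorem 4.** Let $d\ge2$ be fixed and $t\to\infty$, with $K^{-1}\le t_2/t_1\le K$ and $|\delta|/\sqrt t\to\infty$.

(i) If $|\delta|\le t/\log^3t$, then $\|\hat\mu_1-\varphi_d\,dx\|\to0$.

(ii) If $|\delta|>t/\log^3t$, the same holds after $\mu_1$ is convolved, before rescaling, with the Cauchy distribution of width $t^{-1/3}$.

Fix $x\in\mathbb R$. In case (i) apply Theorem 1 with
$$z_0=t+\sqrt t\,x,\qquad\ell=\kappa,\qquad\xi=z_0-\frac t\delta+\kappa\big(x+\mathrm{Re}\,s_d(x)\big).$$
By Lemma 1, $\sqrt t\,\Phi_1(c(u))$ and $\sqrt t\,M_1(c(u))$ tend to $s_d(x)$. Hence $|R|\asymp\mathrm{Im}\,R\asymp\sqrt t$. Since $t_2/t\to1$, Eq. (8) gives $S_h(u)=ih+i\pi\varphi_d(x)$. The numerator in (c) is of order $t^2/\delta^2\ge\log^6t$. So $\liminf\sqrt t\,\rho(z_0)\ge\varphi_d(x)$, and Observation 2 applies.

In case (ii) take
$$\ell=t^{-1/3},\qquad z_0=t+\sqrt t\,x+i\ell,\qquad\xi=\mathrm{Re}\,z_0-\frac t\delta .$$
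Lemmas 1 and 2 apply as before. Now $\kappa=o(\ell)$, so $S_h(u)=i(1+h)$. The numerator in (c) is of order $t^{1/6}$. Again $\liminf\sqrt t\,\rho(z_0)\ge\varphi_d(x)$. Since $\rho(\lambda+i\ell)$ is the density of the convolved measure, the argument of Observation 2 concludes the proof. ∎

The width $t^{-1/3}$ is much smaller than the width of the bulk peaks in $d=1$, which is at least of order $t^{-1/4}$.

## VII. Conclusion

We have determined the oscillations of the Laplacian spectral distribution on bipartite ER graphs, for large average degrees with bounded ratio. They come from the integer values of the degrees, each broadened by hopping between second neighbors.

Two different scales appear in the $t_1,t_2$ plane. The two bands move apart when $|t_1-t_2|$ is of order $t^{1/2}$, the scale of the transition line of [9]. Each band breaks into peaks only when $|t_1-t_2|$ is of order $t^{3/4}$, and the peaks then follow the law of free unitary Brownian motion. In fixed dimension $d\ge2$ this second transition does not occur.

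Some problems remain open.

(i) Find the shape of the peaks when $t_2/t_1$ is unbounded, in particular when one degree stays fixed.

(ii) Describe the far tails of the bands, where the parameter $\Lambda$ of Lemma 3 is no longer large and the localized peaks of [5] should appear.

(iii) Remove the convolution from Theorem 4(ii).

## Appendix A: Proof of Lemma 1 for $d\ge2$

Given $\mathcal N=n$, write
$$W=\frac nd+\sqrt{\frac nd}\;Y_n,\qquad Y_n=\sqrt{\frac dn}\,\sum_{i=1}^n\Big(X_i-\frac1d\Big).$$
The summands are bounded, centered and traceless. For traceless symmetric $B$ one has $d\,\mathrm{Var}(v^TBv)=\frac2{d+2}\mathrm{tr}\,B^2$. Thus $Y_n$ has the covariance of the matrix $Y$ of Section II.B.

Let $\beta_+$ and $\beta_-$ be the extreme eigenvalues of $B$, so that $\beta_+-\beta_-\ge\|B\|$. Let $r$ be the length of the projection of $v$ on the plane of two corresponding eigenvectors; one has $\mathbb Er^{-1}<\infty$. Averaging over the rotations of this plane gives
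$$\big|\mathbb Ee^{iv^TBv}\big|\le\mathbb E\big|J_0\big(r^2(\beta_+-\beta_-)/2\big)\big|\le C\|B\|^{-1/2},$$
where $J_0$ is the Bessel function. So a power of the characteristic function of a summand is integrable on the space of traceless symmetric matrices.

For bounded summands with this property, the local limit theorem [18, Theorem 19.2] implies that $Y_n$ has a density $Q_n$ for large $n$, and that for every $k$
$$|Q_n(B)-Q(B)|\le C_k\,n^{-1/2}(1+\|B\|)^{-k},$$
where $Q$ is the density of $Y$.

Both densities are orthogonally invariant. By Weyl's formula, the joint eigenvalue densities on the hyperplane $\sum_iy_i=0$ are obtained by multiplying them by the same constant times $\prod_{i<j}|y_i-y_j|$. Since $d\ge2$, $y_1$ is one of the coordinates on this hyperplane. Integrating out the others, the mean eigenvalue densities $f_n$ of $Y_n$ and $f$ of $Y$ satisfy
$$|f_n(y)-f(y)|\le Cn^{-1/2}(1+|y|)^{-2}.$$
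The same formula shows that $f$ is Lipschitz. Its Stieltjes transform $\sigma$ is therefore bounded and uniformly continuous on $\mathbb H$. At points with imaginary part at least $t^{-2}$, the Stieltjes transform of $f_n$ differs from $\sigma$ by $O(n^{-1/2}\log t)$.

The event $|\mathcal N-dt|>t^{2/3}$ has probability at most $e^{-t^{1/3}/C}$ for large $t$, and $\|(W-c)^{-1}\|\le t$. Hence
$$\sqrt t\,M_1(c)=\mathbb E\Big[\sqrt{\frac{dt}{\mathcal N}}\;\sigma\Big(\frac{c-\mathcal N/d}{\sqrt{\mathcal N/d}}\Big);\ |\mathcal N-dt|\le t^{2/3}\Big]+o(1).$$
The variable $(\mathcal N/d-t)/\sqrt t$ tends in law to $\chi/\sqrt d$. Since $\sigma$ is bounded and uniformly continuous, the right side equals
$$\mathbb E\,\sigma(w-\chi/\sqrt d)+o(1)=s_d(w)+o(1),$$
uniformly for bounded $w$. ∎
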